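# Preferences Are Easy, Restrictions Are Hard: The Complexity of Generalized Inverse Optimization through Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized inverse optimization seeks to learn both the objective and the constraints of a decision maker from signals and noisy decisions. Consistent methods for this task have relied on nonconvex programs or on smoothing that suffers from the curse of dimensionality. In this paper, we determine what can be achieved in polynomial time. We give an online algorithm that is consistent for convex programs that are linear in their unknown parameters and have bounded multipliers. It allows adversarial signals and arbitrary zero-mean noise of bounded variance, and its error does not depend on the dimension. The average error is $\tilde O(1/\sqrt T)$ if each constraint has a bounded number of unknowns, and $\tilde O(1/\log^2T)$ in general. We prove that the exponent $2$ is optimal among polynomial-time learners, assuming near-exponential hardness of learning parity with noise. The time needed to reach error $\varepsilon$ is therefore $\exp(\varepsilon^{-1/2\pm o(1)})$. Our main result is that exponential hardness appears already with two decision variables, an unknown linear cost and a single unknown linear constraint, assuming subexponential hardness of learning with errors.

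## 1 Introduction

A customer's purchases reflect what she wants and what she is able to do. Inverse optimization models these preferences and restrictions as the objective and constraints of a convex program, and tries to learn them from her responses to external signals. In applications the responses are noisy, the signals are high-dimensional, and predictions are needed while the data are still arriving.

Dong, Chen and Zeng [1] formulated this task as an online learning problem with the squared distance loss. They were motivated by a basic difficulty of the field: the tractable estimators [2, 3] can be inconsistent under noise, while the consistent estimator of [4] is NP-hard to compute. Their algorithm has $O(\sqrt T)$ regret, but each update solves a mixed integer program. Moreover, their proof treats known constraints, and it uses an assumption that makes the loss convex in the parameter. This leaves open the question behind their work: *can preferences and restrictions be learned together from noisy decisions in polynomial time, and at what rate?*

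**Related work.** For linear objectives and known feasible sets, online inverse optimization began with [5]. With noiseless decisions, its optimal regret is now known [6] and is attainable in polynomial time [7]. With noisy decisions and known constraints, a convex surrogate with error guarantees for linear objectives is given in [8]. The semiparametric method of [4] avoids nonconvexity by kernel smoothing, which deteriorates with the dimension of the signal. For unknown constraints, [9] gives mistake bounds for noiseless linear programs, and [10] gives local algorithms and tractable special cases. NP-hardness of fitting, as in [4], does not exclude efficient prediction on data that follow the model. Our lower bounds do.

We use several existing techniques.

- Our algorithm is a form of defensive forecasting [11]. Its template, an online learner combined with an inner no-regret loop, is due to Farina and Perdomo [12, 13]. We supply test functions that turn this template into a guarantee for an unknown convex program.
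- The kernel is from [14]. Chebyshev polynomials were used for intersections of halfspaces in [15]; see [16] for recent bounds on that classification problem. Our many-constraint instance is in the spirit of the hardness proofs in [17, 18].
- Our reduction from learning with errors uses the Gaussian lifting of [19] and rejection sampling with a random period, as in [20].

The main new ingredient is a program with one constraint whose solutions are uncorrelated with every polynomial. It adapts Stieltjes' example of an indeterminate moment problem [21].

**Our contributions.** The table summarizes the average prediction error after $T$ rounds. The objective is unknown in all the upper bounds, and $q$ is the number of unknown constraints.

| Unknown constraints | Achieved in polynomial time | Impossible in polynomial time |
|---|---|---|
| $O(1)$ unknowns in each | $O(q\sqrt{\log T/T})$ | |
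| One, general | $\tilde O(1/\log^2T)$ | $O(1/\log^{K}T)$ for some constant $K$ |
| Any number, general | $\tilde O(1/\log^2T)$ | $\tilde O(1/\log^{2+\gamma}T)$ for every $\gamma>0$ |

Here $\tilde O$ hides powers of $\log q$ and $\log\log T$, and the last column uses Assumption 3.1. To our knowledge, this is the first polynomial-time algorithm with a dimension-free guarantee for general unknown objectives and constraints under noise, and the first matching lower bound. The middle row shows that one unknown constraint suffices to turn a polynomial rate into a logarithmic one. The obstacle is purely computational: on our hard instances, an inefficient learner has total regret bounded independently of $T$.

## 2 Problem setting

### 2.1 Decision making problem

Given a signal $u$, the decision maker chooses $x\in\mathbb R^n$ by solving

$$\min_{x\in X_0(u)} f(x,u)\quad\text{s.t.}\quad g_i(x,u)\le0,\quad i=1,\dots,q. \tag{DMP}$$

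The set $X_0(u)$ collects the known constraints. Vector norms are Euclidean, and the bounds of $1$ below are normalizations.

**Assumption 2.1.**

(a) $X_0(u)$ is a nonempty closed convex subset of the unit ball, and the learner can project onto it.

(b) $f=\langle\theta_0,\phi\rangle$ and $g_i=\langle\theta_i,\phi\rangle$ are convex in $x$. The parameters $\theta_i\in\mathbb R^p$ are unknown, and $\|\theta_i\|\le1$. The features $\phi(x,u)$ are known, and $\|\phi\|\le1$ on $X_0(u)$.

(c) There is a known matrix $J(x,u)$ of operator norm at most $1$ such that $\nabla f:=J^\top\theta_0$ and $\nabla g_i:=J^\top\theta_i$ are subgradients in $x$. For differentiable features, $J$ is the Jacobian.

**Assumption 2.2.** The objective is $\lambda$-strongly convex in $x$, where $\lambda\ge0$. For every signal, DMP has an optimal solution and Lagrange multipliers $\mu_i\ge0$ with $\sum_i\mu_i\le M$.

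If some point of $X_0(u)$ satisfies every constraint with slack $c>0$, then $M=2/c$ is valid. We write $H=M+1$.

### 2.2 Inverse optimization and online setting

In round $t$, the learner sees a signal $u_t$, which may depend on the past in any way. It predicts $\hat x_t\in X_0(u_t)$ and then observes $y_t=x_t^*+\zeta_t$, where $x_t^*$ solves DMP for $u_t$.

**Assumption 2.3.** Conditionally on everything that precedes $y_t$, including $u_t$ and $x_t^*$, we have $\mathbb E\zeta_t=0$ and $\mathbb E\|\zeta_t\|^2\le1$.

The law of the noise is unknown and may change with the signal. The regret is

$$R_T=\mathbb E\sum_{t\le T}\big(\|y_t-\hat x_t\|^2-\|y_t-x_t^*\|^2\big)=\mathbb E\sum_{t\le T}\|\hat x_t-x^*_t\|^2 .$$

**Remark 2.1.** We compare with the true program, as in the consistency corollary of [1]. The regret theorem of [1] compares with the best parameter in hindsight, so our upper bounds do not subsume it. We also allow the learner to predict a decision without naming a parameter. Both conventions strengthen our lower bounds.

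## 3 Learning the decisions

### 3.1 The loss function

The distance loss is generally nonconvex in the parameters. We control it through a convex function of the prediction. Suppressing $u_t$, define

$$\Gamma_t(x)=f(x)-f(x_t^*)+H\max_i g_i(x)_+,\qquad \bar\Gamma_T=\mathbb E\sum_{t\le T}\Gamma_t(\hat x_t),$$

where $a_+=\max(a,0)$ and an empty maximum is zero.

**Lemma 3.1.** For $x\in X_0(u_t)$, we have $\Gamma_t(x)\ge\frac\lambda2\|x-x_t^*\|^2+\max_ig_i(x)_+$.

Thus $R_T\le2\bar\Gamma_T/\lambda$ when $\lambda>0$. Even when $\lambda=0$, as for linear programs, $\bar\Gamma_T$ bounds both the total excess cost and the total infeasibility of the predictions in the true program.

### 3.2 Online first-order updates

Evaluating optimality conditions at $y_t$ is nonlinear in the noise, which causes bias. We evaluate gradients only at points chosen by the learner, so that $y_t$ enters linearly.

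Let $F_W(x,u)\in\mathbb R^n$ be a family of vector fields that is linear in a weight $W$. The weight ranges over a convex set $\mathcal W$, and $\|F_W(x,u)\|\le\Lambda$ throughout. Let $\Pi_t$ be the projection onto $X_0(u_t)$.

**Algorithm 1.** For $t=1,\dots,T$:

1. Receive $u_t$, and obtain $W_t$ from an online linear maximization algorithm on $\mathcal W$.
2. Set $x^1=\Pi_t(0)$ and $x^{j+1}=\Pi_t\big(x^j-\frac{2}{\Lambda\sqrt T}F_{W_t}(x^j,u_t)\big)$ for $j<T$.
3. Predict $\hat x_t=\frac1T\sum_jx^j$, and observe $y_t$.
4. Give the online algorithm the reward $r_t(W)=\frac1T\sum_j\langle F_W(x^j,u_t),x^j-y_t\rangle$.

Call a fixed $W^*\in\mathcal W$ a *$\delta$-certificate* if
$$\langle F_{W^*}(x,u_t),x-x_t^*\rangle\ge\Gamma_t(x)-\delta\qquad\text{for all }t\text{ and all }x\in X_0(u_t).$$

**Lemma 3.2.** If $W^*$ is a $\delta$-certificate, then
$$\bar\Gamma_T\le\delta T+2\Lambda\sqrt T+\mathbb E\sum_{t\le T}\big(r_t(W^*)-r_t(W_t)\big).$$

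### 3.3 Theoretical analysis

Assumptions 2.1–2.3 hold throughout, and all proofs are in the supplementary material. We begin with constraints that have few unknowns.

**Theorem 3.3 (Square-root regret).** Suppose that for each $i$ the learner has a list of at most $N$ functions of $(x,u)$, convex in $x$ with subgradients of norm at most $1$, one of which is uniformly within $T^{-1/2}$ of $g_i$. Then Algorithm 1 can be run in time $\mathrm{poly}(n,p,q,N,T)$ so that
$$\bar\Gamma_T\le\Big(5+Hq\big(4+3\sqrt{2\ln N}\big)\Big)\sqrt T .$$

**Remark 3.1.** Unknown right-hand sides in a bounded range require $N=O(\sqrt T)$. Linear constraints with at most $k$ unknown nonzero coefficients, in unknown positions, require $N\le(3p\sqrt T)^k$. In both cases the objective may have any number of unknown parameters.

The next theorem needs no further assumption on the constraints.

**Theorem 3.4 (Regret bound for general constraints).** For $q\ge1$ and $T\ge16$, Algorithm 1 can be run in time $\mathrm{poly}(n,p,T)$ so that, for an absolute constant $C$,
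$$\bar\Gamma_T\le C\,H\,T\left(\frac{\ln(q\ln T)}{\ln T}\right)^2 .$$

In particular, the algorithm is consistent. For fixed $\lambda>0$ and $M$, it achieves $R_T\le\varepsilon T$ in time $\mathrm{poly}(n,p)\exp\big(O(\varepsilon^{-1/2}\log(q/\varepsilon))\big)$.

We now show that this slow rate is unavoidable, using two standard problems. In both, the algorithm may draw as many samples as its running time permits.

- In *learning parity with noise* (LPN), there is a secret $s\in\{0,1\}^d$. A sample is a uniform $a\in\{0,1\}^d$ with the label $(-1)^{\langle a,s\rangle}$, flipped with probability $1/4$.
- In *learning with errors* (LWE), a sample is a uniform $a\in\mathbb Z_Q^d$ with the label $b=\langle a,s\rangle+e\bmod Q$. The errors and the entries of $s$ are independent integers with mass at $k$ proportional to $\exp(-k^2/2d^2)$.

The task is to distinguish such samples from samples with independent uniform labels.

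**Assumption 3.1.**

(a) For polynomially bounded primes $Q\ge d^3$, no polynomial-time algorithm solves LWE with advantage $1/\mathrm{poly}(d)$.

(b) For some $\gamma_0>0$, this remains true when $Q$ and the running time may be as large as $2^{d^{\gamma_0}}$.

(c) Solving LPN with constant advantage takes time $2^{d^{1-o(1)}}$.

Parts (a) and (b) are the usual polynomial and subexponential forms of LWE [22], with a short secret as in [23]. Part (c) says that the $2^{O(d/\log d)}$ algorithm of [24] is nearly optimal.

A class of programs is *regular* if $n=2$, $X_0$ is the unit disk, the constraints $g_i$ are linear in $x$, $\lambda\ge1/12$, and the point $(0,1)$ satisfies them with slack $1/16$. A learner *reaches accuracy $\varepsilon$ in time $\tau$* on a class if it chooses a horizon $T$, runs in total time $\tau\ge T$, and has $R_T\le\varepsilon T$ whenever the data are i.i.d. and come from a program in the class. As usual, real numbers are carried to polynomially many bits and rounding is suppressed.

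**Theorem 3.5 (One unknown constraint is hard).** There are absolute constants $K_1,K_2$ such that, for every large $d$, there is a regular class with $q=1$ and $p=O(d^2)$ of the form
$$\min_{\|x\|\le1}\ f_{\rm known}(x)-\langle c,u\rangle x_1\quad\text{s.t.}\quad x_2\ge\langle c',u\rangle\qquad(c,c'\text{ unknown})$$
with the following properties.

(i) An inefficient learner has $R_T=O(d\log d)$ for all $T$ when $\|y_t\|\le1$.

(ii) Suppose that a learner reaches accuracy $\varepsilon=d^{-K_1}$ in time $\tau\le2^{\sqrt d}$, even only for data with $\|y_t\|\le1$. Then LWE with any modulus $Q\ge\tau d^{K_2}$ can be solved with advantage $\varepsilon/4$ in time $\tau\,\mathrm{poly}(d,\log Q)$.

**Remark 3.2.** The construction lets one hidden scalar drive both the cost and the constraint. While the constraint is slack, convexity forces $x_1$ to be monotone in this scalar. However, $x_2$ can oscillate, with amplitude about $\sqrt{x_1}$. While the constraint binds, $x_2$ is determined and $x_1$ can oscillate. We make the oscillation in each regime cancel the informative coordinate of the other regime in every moment. Each cancellation loses a factor $\sqrt2$ in a decay exponent, and the square root pays for exactly these two losses.

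**Theorem 3.6 (The exponent is optimal).** For every $d\ge2$, there is a regular class with a known quadratic objective, $q=d+1$ and $p=O(d^2)$ with the following property. If a learner reaches accuracy $1/(64d^2)$ in time $\tau$, then LPN can be solved with advantage $1/8$ in time $\tau\,\mathrm{poly}(d)$. This holds even when the noise is independent of the signal and has a known law.

**Corollary 3.7.** Consider learners that run in time $\mathrm{poly}(p,q,T)$ on regular classes, and fix $\gamma>0$.

(i) Under Assumption 3.1(a), none guarantees $R_T\le\mathrm{poly}(p)\,T^{1-\gamma}$, even for $q=1$.

(ii) Under Assumption 3.1(b), there is a constant $K$ such that none guarantees $R_T=O(T/\ln^KT)$ for $q=1$. More generally, reaching accuracy $\varepsilon$ takes time $\exp(\varepsilon^{-\Omega(1)})$ with $q=1$ and $p\le\mathrm{poly}(1/\varepsilon)$.

(iii) Under Assumption 3.1(c), none guarantees $R_T\le\mathrm{polylog}(2q)\,T/\ln^{2+\gamma}T$. The optimal time to reach accuracy $\varepsilon$ with $p,q\le\mathrm{poly}(1/\varepsilon)$ is $\exp(\varepsilon^{-1/2\pm o(1)})$.

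## 4 Applications to learning problems in inverse optimization

We apply the results to the two problems studied experimentally in [1]. The constants depend on the scale of the data.

### 4.1 Learning consumer behavior

A consumer maximizes a strongly concave quadratic utility over $x\ge0$, subject to a budget, and the prices are the signal. In [1], the linear utility coefficients and the budget are learned in separate experiments.

Suppose that the prices and the budget lie in known positive intervals. Then $X_0$ can be a box, and $x=0$ satisfies the budget constraint strictly. Theorem 3.3 handles unknown quadratic coefficients, linear coefficients and budget at once. It gives $R_T=O(\sqrt{T\log T})$ without integer programming. If the budget is instead an unknown linear function of many covariates, Theorem 3.4 still gives consistency.

### 4.2 Learning the transportation cost

In the transshipment problem the cost is linear in the flows, so we take $\lambda=0$. With known capacities, all constraints belong to $X_0(u)$ and $q=0$. By Theorem 3.3, the predicted flows are feasible and their expected total excess cost is $O(\sqrt T)$. If $q$ capacities are also unknown and their multipliers are bounded, the excess cost and the infeasibility are both $O(q\sqrt{T\log T})$.

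## 5 Conclusions and final remarks

Preferences and restrictions can be learned together, consistently and in polynomial time, from noisy decisions. Unknown preferences permit a square-root rate. Under Assumption 3.1, a single general unknown restriction reduces this to a logarithmic rate, and the optimal rate for many restrictions is $(\log T)^{-2+o(1)}$.

Our bounds for $q=1$ agree only up to the power of $\log T$. The instance in Theorem 3.5 also uses a specially constructed nonsmooth objective, and noise whose law depends on the signal. We do not know whether one constraint remains hard for quadratic objectives or for independent noise.

# Supplementary material

We use two standard bounds for linear rewards or losses with gradients $v_t$ and step size $\eta$ [25].

- Projected gradient steps started within distance $\Delta$ of the comparator have regret at most $\frac{\Delta^2}{2\eta}+\frac\eta2\sum_t\|v_t\|^2$.
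- Exponential weights on $N$ experts have regret at most $\frac{\ln N}\eta+\frac\eta2\sum_t\|v_t\|_\infty^2$.

If the squared gradient norms have expectation at most $9$, the tuned bounds are $3\Delta\sqrt T$ and $3\sqrt{2T\ln N}$ in expectation. This applies below because $\|x^j-y_t\|\le2+\|\zeta_t\|$ and $\mathbb E(2+\|\zeta_t\|)^2\le9$.

## A Omitted mathematical reformulations

We describe the kernel form of Algorithm 1 used in Theorem 3.4. Let
$$\Phi(x,u)=\big(2^{-(k+1)/2}\phi(x,u)^{\otimes k}\big)_{k\ge0}\in\mathcal H=\bigoplus_{k\ge0}(\mathbb R^p)^{\otimes k}.$$
Then $\langle\Phi,\Phi'\rangle=1/(2-\langle\phi,\phi'\rangle)$ and $\|\Phi\|\le1$. Let $\mathcal W$ be the set of operators $W:\mathcal H\to\mathbb R^p$ of Hilbert–Schmidt norm at most $\Lambda$, and set $F_W=J^\top W\Phi$. Thus $\|F_W\|\le\Lambda$.

We run projected gradient ascent on $\mathcal W$ from $W_1=0$. The gradient of $r_t$ is
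$$\frac1T\sum_j\big(J(x^j,u_t)(x^j-y_t)\big)\otimes\Phi(x^j,u_t),$$
which has norm at most $2+\|\zeta_t\|$. Hence the expected regret is at most $3\Lambda\sqrt T$.

Projection onto $\mathcal W$ is a rescaling, so $W_t$ is a sum of at most $T^2$ rank-one terms. Both $F_{W_t}$ and $\|W_t\|$ can be computed from the kernel. A round takes $O(T^3p+Tpn)$ operations, together with $T$ projections and $T$ evaluations of $\phi$ and $J$.

## B Omitted proofs

### B.1 Proof of Lemma 3.1

The Lagrangian $f+\sum_i\mu_ig_i$ is $\lambda$-strongly convex. Its minimum over $X_0(u_t)$ is attained at $x_t^*$ and equals $f(x_t^*)$. Therefore
$$f(x)+M\max_ig_i(x)_+\ \ge\ f(x)+\sum_i\mu_ig_i(x)\ \ge\ f(x_t^*)+\tfrac\lambda2\|x-x_t^*\|^2 .\qquad\square$$

### B.2 Proof of Lemma 3.2

The weight $W_t$ and the iterates $x^j$ are determined before $y_t$ is drawn. We may therefore replace $y_t$ by $x_t^*$ in $\mathbb E\,r_t(W_t)$ and in $\mathbb E\,r_t(W^*)$.

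Step 2 is projected gradient descent on a sequence of vectors of norm at most $\Lambda$, in a set of diameter at most $2$. Its regret bound against $x_t^*$ gives $\mathbb E\,r_t(W_t)\le2\Lambda/\sqrt T$. No monotonicity of $F_{W_t}$ is needed.

The certificate property and the convexity of $\Gamma_t$ give $\mathbb E\,r_t(W^*)\ge\mathbb E\,\Gamma_t(\hat x_t)-\delta$. Subtract and sum over $t$. $\square$

### B.3 Proof of Theorem 3.3

Let $W=(\vartheta,\pi_1,\dots,\pi_q)$, where $\vartheta$ is in the unit ball of $\mathbb R^p$ and $\pi_i$ is a distribution on the $i$th list. Set
$$F_W=J^\top\vartheta+H\sum_i\sum_h\pi_i(h)\,\mathbf 1[h>0]\,\nabla h,\qquad\Lambda=1+Hq .$$
Update $\vartheta$ by projected gradient ascent from $0$, and each $\pi_i$ by exponential weights. The expected regret is at most $3\sqrt T+3Hq\sqrt{2T\ln N}$.

Let $h_i$ be a list member within $T^{-1/2}$ of $g_i$. Then $h_i(x_t^*)\le T^{-1/2}$, so convexity gives
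$$\mathbf 1[h_i(x)>0]\,\langle\nabla h_i(x),x-x_t^*\rangle\ \ge\ h_i(x)_+-T^{-1/2}\ \ge\ g_i(x)_+-2T^{-1/2}.$$
Also $\langle\nabla f(x),x-x_t^*\rangle\ge f(x)-f(x_t^*)$. Hence $\theta_0$ and the point masses on the $h_i$ form a $2HqT^{-1/2}$-certificate. Lemma 3.2 completes the proof. $\square$

### B.4 Proof of Theorem 3.4

Use Section A with $\Lambda=3HT^{1/4}$. Put $D=\lfloor(\ln T)/17\rfloor$. If $D<2$, the claim follows from $\Gamma_t\le3H$. Otherwise put $\delta=(\ln(2qD)/D)^2$. For the same reason, we may assume $\delta\le1$.

Let $\mathcal T_D$ be the Chebyshev polynomial of degree $D$, and define
$$\rho(z)=\frac\delta q\,\mathcal T_D(1+2z)^2\ \ge\ 0 .$$
On $[-1,0]$ we have $\rho\le\delta/q$. For $z\in[\delta,1]$,
$$\mathcal T_D(1+2z)\ge\tfrac12(1+2\sqrt\delta)^D\ge\tfrac12e^{D\sqrt\delta}=qD,$$
so $\rho(z)\ge q\ln^2(2qD)\ge1$. Consequently, for all $z_1,\dots,z_q\in[-1,1]$,
$$\sum_iz_i\rho(z_i)\ge\max_i(z_i)_+-2\delta. \tag{1}$$

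Consider the field $F^*=\nabla f+H\sum_i\rho(g_i)\nabla g_i$. Convexity, $g_i(x_t^*)\le0$ and (1) give
$$\langle F^*(x),x-x_t^*\rangle\ \ge\ f(x)-f(x_t^*)+H\sum_ig_i(x)\rho(g_i(x))\ \ge\ \Gamma_t(x)-2H\delta .$$

It remains to represent $F^*$ in $\mathcal W$. All roots of $\rho$ are real and negative, so its coefficients $\rho_k$ are nonnegative. The vector $a_i=(2^{(k+1)/2}\rho_k\theta_i^{\otimes k})_k$ satisfies $\langle a_i,\Phi\rangle=\rho(g_i)$. Since $\mathcal T_D(y)\le(2y)^D$ for $y\ge1$,
$$\|a_i\|\le\sqrt2\,\rho(\sqrt2)\le\sqrt2\,\frac\delta q\,59^D\le\frac{\sqrt2\,T^{1/4}}q .$$
Let $a_0=(\sqrt2,0,\dots)$ and $W^*=\theta_0\otimes a_0+H\sum_{i\ge1}\theta_i\otimes a_i$. Then $F_{W^*}=F^*$ and $\|W^*\|\le\sqrt2(1+HT^{1/4})\le\Lambda$. Lemma 3.2 gives $\bar\Gamma_T\le2H\delta T+15HT^{3/4}$, which implies the claim. $\square$

### B.5 Proof of Theorem 3.5

In this proof, "poly" denotes a quantity at most $d^{O(1)}$, and "negligible" means $e^{-\Omega(d)}$. The implied constants are absolute; in particular they do not depend on $s$, $Q$ or $\tau$. Set
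$$L=d^5,\qquad B=d^{12},\qquad Z=2B^2,\qquad \beta=\frac1{8Z},\qquad I=[-B,-1]\cup[1,L],$$
and let
$$z(w)=w-\frac{w^2}{4L}.$$
Then $z(w)=z(4L-w)$, and $|z|,|z'|\le Z$ on $I$. For $w\le-1$ we have $z\le-1$ and $z'\ge1$. On $[1,L]$ we have $z\ge1/2$ and $1/2\le z'\le1$.

**Step 1: a curve with vanishing moments.** For $r=\cosh\sigma$ with $\sigma\ge0$, put $U(r)=\cosh(\sigma/4)$ and $V(r)=\sinh(\sigma/4)$. Then $r=8U^4-8U^2+1$ and $V^2=U^2-1$, so $U'=1/(32U^3-16U)$. It follows that
$$\tfrac12r^{1/4}\le U\le r^{1/4},\qquad\frac1{32r}\le U'\le\frac1{16},\qquad\Big|\frac{d}{dr}\cos(cV)\Big|\le c^2UU'\le\frac{c^2}{16}. \tag{2}$$

Define a weight $A_\infty$ and a curve $\xi=(\xi_1,\xi_2)$ as follows, with $U$ and $V$ evaluated at $|w|$:

$$\begin{array}{lll}
w\le-1:& A_\infty=\sqrt{w^2-1},&\xi=\beta\,\big(e^{-2U},\ -z(w)\,e^{-U}\cos V\big);\\[4pt]
w\ge1:& A_\infty=\beta\sqrt{w^2-1}\;e^{-\sqrt2U},&\xi=\big(-\cos(\sqrt2V),\ z(w)\big).
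\end{array}$$

Let $\psi_\infty=A_\infty\xi$, and let $A_\infty$ and $\psi_\infty$ vanish on $(-1,1)$. By (2),
$$\|\psi_\infty(w)\|\le3|w|^3\exp(-|w|^{1/4}/2). \tag{3}$$

**Lemma B.1.** For every real polynomial $\mathsf p$, we have $\int_{\mathbb R}\mathsf p(w)\,\psi_\infty(w)\,dw=0$.

*Proof.* Fix $c>0$. The entire function
$$\sigma\mapsto\mathsf p(\cosh\sigma)\,\sinh^2\!\sigma\;\exp\big(-\sqrt2\,c\cosh(\sigma/4)\big)$$
decays doubly exponentially in the strip $0\le\operatorname{Im}\sigma\le\pi$. Its integrals over $\mathbb R$ and $\mathbb R+i\pi$ are therefore equal. The shift by $i\pi$ changes the sign of $\cosh\sigma$ and preserves $\sinh^2\sigma$. Moreover,
$$\sqrt2\cosh\frac{\sigma+i\pi}4=\cosh\frac\sigma4+i\sinh\frac\sigma4 .$$
Take real parts, use evenness, and substitute $r=\cosh\sigma$. This gives
$$\int_1^\infty\mathsf p(r)\,e^{-\sqrt2cU}\sqrt{r^2-1}\,dr=\int_1^\infty\mathsf p(-r)\,e^{-cU}\cos(cV)\sqrt{r^2-1}\,dr .$$
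For the first coordinate of $\psi_\infty$, apply this identity with $c=\sqrt2$ to the polynomial $r\mapsto\mathsf p(-r)$. For the second, apply it with $c=1$ to the product $\mathsf p z$. $\square$

**Step 2: the curve is the solution path of a convex program.**

**Lemma B.2.** Let $\lambda_0=\beta/(32B^3)$. There is a convex function $h:\mathbb R^2\to\mathbb R$, with $|h(0)|$ and Lipschitz constant at most poly, such that for every $w\in I$ the point $\xi(w)$ solves
$$\min_x\ \tfrac{\lambda_0}2\|x\|^2+h(x)-z(w)x_1\quad\text{s.t.}\quad x_2\ge z(w).$$

*Proof.* Let $G=128Z^2$. At the point $\xi(w)$ we prescribe the slope $\nu(w)=(z(w),\,Gz(w)_+)$ and the value
$$E(w)=\frac G2z(w)_+^2+\int_{\operatorname{sign}w}^wz(t)\,\xi_1'(t)\,dt .$$
We claim that, for all $a,b\in I$,
$$\Delta(a,b):=E(b)-E(a)-\langle\nu(a),\xi(b)-\xi(a)\rangle\ \ge\ \tfrac{\lambda_0}2\|\xi(b)-\xi(a)\|^2. \tag{4}$$
Write $\ell=|b-a|$. On $I$ we have $|\xi_1|\le1$ and $|\xi_1'|\le1$. On the negative branch we also have $|\xi_2|\le1/8$.

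*Case $a,b\le-1$.* Let $m(t)=e^{-U(|t|)}$, which increases with $t$, and let $m_*=m(\max(a,b))$. By (2),
$$\xi_1'\ge\frac{\beta m^2}{16B},\qquad\|\xi'\|\le2\beta Zm\le m .$$
Thus $\|\xi(b)-\xi(a)\|\le m_*\ell$. Since $z'\ge1$,
$$\Delta(a,b)=\int_a^b(z(t)-z(a))\,\xi_1'(t)\,dt\ \ge\ \frac\beta{16B}\int_{\min(a,b)}^{\max(a,b)}|t-a|\,m(t)^2\,dt .$$
Restrict the last integral to the rightmost subinterval of length $\ell/B\le1$. There $m^2\ge m_*^2/2$, and $|t-a|$ integrates to at least $\ell^2/(2B^2)$. Hence $\Delta\ge\beta m_*^2\ell^2/(64B^3)$, which gives (4).

*Case $a,b\ge1$.* Here $\|\xi(b)-\xi(a)\|^2\le2\ell^2$, while
$$\Delta(a,b)=\frac G2(z(b)-z(a))^2+\int_a^b(z(t)-z(a))\,\xi_1'(t)\,dt\ \ge\ \Big(\frac G8-\frac12\Big)\ell^2\ \ge\ 2\ell^2 .$$

*Opposite branches.* The terms of $\Delta$ that do not contain $G$ have total absolute value at most $2BZ+2Z\le4Z^2$. If $a<0<b$, the remaining term is $Gz(b)^2/2\ge G/8$. If $b<0<a$, the remaining terms sum to $Gz(a)\big(z(a)/2-\xi_2(b)\big)\ge G/16$. In both cases $\Delta\ge4Z^2\ge\|\xi(b)-\xi(a)\|^2$. This proves (4).

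Now define
$$f_0(x)=\max_{a\in I}\Big\{E(a)+\langle\nu(a),x-\xi(a)\rangle+\tfrac{\lambda_0}2\|x-\xi(a)\|^2\Big\},\qquad h=f_0-\tfrac{\lambda_0}2\|\cdot\|^2 .$$
The function $h$ is a maximum of affine functions with coefficients at most poly. By (4), the maximum at $x=\xi(w)$ is attained by $a=w$. Therefore $\nu(w)\in\partial f_0(\xi(w))$, which is the stationarity condition with multiplier $Gz(w)_+$.

For $w\le-1$, the multiplier is zero and $\xi_2\ge-1/8>z(w)$. For $w\ge1$, the constraint is tight. Hence the KKT conditions hold. $\square$

**Step 3: the class of programs.** Call $s\in\mathbb Z^d$ *good* if $0<\|s\|_\infty\le d^2$. An LWE secret is good except with negligible probability.

For $v\in\mathbb R^d$ with $\|v\|\le d^9$, take the signal $u=(v,v\otimes v)/(2d^{18})$, so that $\|u\|\le1$. Write $w=\langle v,s\rangle$. For good $s$ we have $|w|\le B$, and
$$z(w)=\langle\vartheta_s,u\rangle,\qquad\vartheta_s=2d^{18}\big(s,\,-s\otimes s/(4L)\big),\qquad\|\vartheta_s\|\le\text{poly}.$$

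For $\eta>0$, let $\tilde h(x)=(\eta^2/\lambda_0)\,h(x/\eta)$. Our class consists of the following programs, one for each good $s$:
$$\min_{\|x\|\le1}\ \tfrac12\|x\|^2+\tilde h(x)-\frac\eta{\lambda_0}\langle\vartheta_s,u\rangle x_1\quad\text{s.t.}\quad\eta\langle\vartheta_s,u\rangle-x_2\le0. \tag{5}$$
Choose $\eta=1/\text{poly}$ small enough that:

- $\|\eta\xi\|\le1/2$ on $I$;
- $\eta\|\vartheta_s\|/\lambda_0\le1/2$ for all good $s$;
- $\tilde h$ is $1$-Lipschitz, and $|\tilde h|\le1$ on the disk.

Take
$$\phi=\tfrac14\big(\tfrac12\|x\|^2+\tilde h(x),\,x_2,\,x_1u,\,u\big),\quad\theta_0=\tfrac12\big(1,0,-\eta\vartheta_s/\lambda_0,0\big),\quad\theta_1=\tfrac12\big(0,-1,0,\eta\vartheta_s\big),$$
and form $J$ using any subgradient of $\tilde h$. These represent the objective and constraint of (5), each divided by $8$. Assumptions 2.1 and 2.2 hold, and the class is regular.

The known function $h$ is easy to evaluate. On each branch, the quantities that define it are explicit entire functions of $U$ of exponential type, and $U\le B^{1/4}$. Taylor truncation therefore reduces its evaluation to $k$ bits to maximizing a univariate polynomial of degree $\mathrm{poly}(d,k)$.

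There are at most $(2d^2+1)^d$ good secrets, and the squared loss is $\frac18$-exp-concave on the disk. Exponentially weighted averaging over the secrets [25] thus has regret at most $8d\ln(2d^2+1)$. This proves (i).

Let $x^*(w)$ denote the solution of (5). Lemma B.2 gives
$$x^*(w)=\eta\,\xi(w)\ \text{ for }w\in I,\qquad\|x^*(w)\|\text{ is negligible for }5L\le|w|\le B. \tag{6}$$
For the second statement, note that $w$ and $4L-w$ define the same program. One of them lies in $[-B,-L]$, where $\|\xi\|\le\exp(-L^{1/4}/2)$.

**Step 4: turning LWE samples into observations.** Let
$$A=\frac1L A_\infty\mathbf 1_{[-L,L]},\qquad\psi=\frac\eta L\psi_\infty\mathbf 1_{[-L,L]},\qquad\mathcal Y=\{(\pm1,0),(0,\pm1)\}.$$
For $y\in\mathcal Y$, put $\pi_y=(A+2\langle y,\psi\rangle)/4$. Since $\|\psi\|\le A/2$, these functions are nonnegative, and they sum to $A\le1$.

Given a sample $(a,b)$, perform the following trial, which does not use $s$.

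1. Let $\alpha=(a+\iota)/Q$, where $\iota$ is uniform on $[0,1)^d$.
2. Draw $P\sim\mathcal N(dL,L^2)$. Reject unless $P\in\mathcal P:=[dL/2,\,2dL]$.
3. Draw $v\in P(\alpha+\mathbb Z^d)$ with probability proportional to $\exp(-\|v\|^2/2\Sigma^2)$, where $\Sigma=d^8$. Reject if $\|v\|>d^9$.
4. Let $\omega\in[-P/2,P/2)$ be congruent to $Pb/Q$ modulo $P$. Output $(u,y)$ with probability $\pi_y(\omega)$ for each $y\in\mathcal Y$, and reject otherwise.

The vector $\alpha$ is uniform on $[0,1)^d$. Let $\varphi$ be the density of $\mathcal N(0,\Sigma^2)$. For $P\in\mathcal P$, Poisson summation gives
$$P\sum_{k\in\mathbb Z}\varphi(t+kP)=\sum_{k\in\mathbb Z}e^{-2\pi^2\Sigma^2k^2/P^2}e^{2\pi ikt/P}=1+\text{negligible}.$$
Given $P$, the density of each coordinate of $v$ is $\varphi$ divided by this sum. So, up to negligible total variation distance, $v\sim\mathcal N(0,\Sigma^2I_d)$ independently of $P$. The rejections in items 2 and 3 have negligible probability.

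**Step 5: the output on LWE samples.** Fix a good $s$. Except with negligible probability, $|e|\le d^2$. Since $s$ is integral,
$$\omega\equiv w+Pe'\pmod P,\qquad e'=\frac{e-\langle\iota,s\rangle}Q,\qquad|e'|\le\frac{2d^3}Q .$$
Since $s\neq0$, the residue of $w$ modulo $P$ is uniform given $P$. Each $\pi_y$ has total variation at most poly: the factor $\sqrt{w^2-1}$ is monotone on each branch, and the other factors have polynomially bounded values and derivatives. The average oscillation of $\pi_y$ over windows of radius $2d^3P/Q$ is therefore at most $\text{poly}/Q$. Hence replacing $e'$ by $0$ changes the law of a trial by at most $\text{poly}/Q$.

After these replacements, a trial produces $(v,y)$, for $\|v\|\le d^9$, with density
$$\varphi^{\otimes d}(v)\,\frac{\bar A(w)+2\langle y,\bar\psi(w)\rangle}4, \tag{7}$$
where
$$\bar A(w)=\mathbb E\Big[\mathbf 1_{P\in\mathcal P}\sum_{k\in\mathbb Z}A(w-kP)\Big],\qquad\bar\psi(w)=\mathbb E\Big[\mathbf 1_{P\in\mathcal P}\sum_{k\in\mathbb Z}\psi(w-kP)\Big].$$
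The next lemma shows that the random period erases every copy of $\psi$ except the central one.

**Lemma B.3.** The norm $\|\bar\psi(w)-\bar A(w)x^*(w)\|$ is negligible, uniformly for $|w|\le B$.

*Proof.* If $|w|<5L$, only $k=0$ contributes, and the difference is zero by (6).

Suppose that $|w|\ge5L$. Then $\bar A\le1$ and $x^*(w)$ is negligible, so it suffices to bound $\bar\psi(w)$. The term $k=0$ vanishes, and at most poly other values of $k$ contribute.

Fix one such $k$. Dropping the indicator of $\mathcal P$ and replacing $\psi$ by $(\eta/L)\psi_\infty$ changes its term negligibly, by (3). It remains to bound
$$\int\psi_\infty(t)\,\varphi_k(w-t)\,dt,$$
where $\varphi_k$ is the density of $kP$. This is a Gaussian density with standard deviation at least $L$, so Fourier inversion gives $\sup|\varphi_k^{(d)}|\le d!\,L^{-d}$.

By Lemma B.1, we may subtract from $\varphi_k(w-t)$ its Taylor polynomial of degree $d-1$ at $t=0$. By (3), the norm of the integral is then at most
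$$3L^{-d}\int|t|^{d+3}e^{-|t|^{1/4}/2}\,dt=24\cdot2^{4d+16}\,(4d+15)!\;d^{-5d},$$
which is negligible. $\square$

Define a distribution $\mathcal D_s$ as follows. Draw $v$ with density proportional to $\varphi^{\otimes d}(v)\bar A(w)$ on $\|v\|\le d^9$. Then draw $y\in\mathcal Y$ with probability $(1+2\langle y,x^*(w)\rangle)/4$. This is well defined because $\|x^*\|\le1/2$ on the support, by (6). We have $\mathbb E[y\mid u]=x^*(w)$ and $\mathbb E[\|y-x^*\|^2\mid u]\le1$. Thus $\mathcal D_s$ satisfies Assumption 2.3 exactly for the program (5).

Under the Gaussian law of $v$, the variable $w$ is centered normal with standard deviation between $d^8$ and $d^{11}$. It lies in $[2,3]$ with probability at least $1/\text{poly}$. On that interval, $\bar A\ge1/\text{poly}$ and $\|x^*\|\ge\eta$. Therefore a trial accepts with probability at least $1/\text{poly}$, and we can fix $K_1$ so that
$$\mathbb E_{\mathcal D_s}\|x^*\|^2\ge4\varepsilon,\qquad\varepsilon=d^{-K_1}. \tag{8}$$
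By (7) and Lemma B.3, an accepted output is within total variation distance $\text{poly}/Q+\text{negligible}$ of $\mathcal D_s$.

**Step 6: the distinguisher.** Suppose instead that $b$ is uniform and independent of $a$. Given $(P,v)$, the point $\omega$ is uniform on a grid of spacing $P/Q$. So $y$ is output with probability $P^{-1}\int\pi_y$, up to an error of $\text{poly}/Q$.

We have $\int A\ge1$, while $\int\psi$ is negligible by Lemma B.1 and (3). Hence a trial again accepts with probability at least $1/\text{poly}$. An accepted output is within $\text{poly}/Q+\text{negligible}$ of a law $\mathcal D_0$ under which $y$ is uniform on $\mathcal Y$ and independent of $u$.

Run $T\cdot\text{poly}$ trials. Except with negligible probability, this yields $T$ accepted pairs. Give them to the learner and stop it after time $\tau$, taking any missing prediction to be $0$. Compute
$$Y=\frac1T\sum_{t\le T}\big(2\langle\hat x_t,y_t\rangle-\|\hat x_t\|^2\big)\in[-3,3],$$
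and answer "LWE" with probability $(Y+3)/6$.

Under $\mathcal D_0$, we have $\mathbb EY\le0$. Under $\mathcal D_s$, inequality (8) gives
$$\mathbb EY=\mathbb E\|x^*\|^2-R_T/T\ge3\varepsilon .$$
The advantage on these ideal inputs is therefore at least $\varepsilon/2$. Replacing them by the actual outputs costs at most $\tau(\text{poly}/Q+e^{-\Omega(d)})$. This is less than $\varepsilon/4$ when $\tau\le2^{\sqrt d}$, $Q\ge\tau d^{K_2}$ and $K_2$ is large enough. This proves (ii). $\square$

### B.6 Proof of Theorem 3.6

Let the signal be $a\in\{0,1\}^d$, and put $\kappa=1/d$ and $w=\kappa\langle a,s\rangle$. Consider
$$\min_{\|x\|\le1}\ \tfrac12\|x\|^2+\tfrac12x_2\quad\text{s.t.}\quad-(-1)^k\kappa x_1-x_2-(w-k\kappa)^2\le0,\quad k=0,\dots,d .$$
Take
$$\phi=\tfrac14\big(\tfrac12\|x\|^2+\tfrac12x_2,\ x_1,\ x_2,\ 1,\ a/\sqrt d,\ a\otimes a/d\big).$$
The objective and each constraint have coefficient norm at most $3$ with respect to $4\phi$. After division by $12$, they satisfy Assumption 2.1 and form a regular class.

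Let $\mu=1/(2+2\kappa^2)$ and $m=\kappa\mu$, so that $\frac1{4d}\le m\le\frac1{2d}$. We claim that the solution is
$$x^*=\big((-1)^{\langle a,s\rangle}m,\ -\kappa^2\mu\big).$$
Indeed, the constraint $k=\langle a,s\rangle$ is tight at this point, and stationarity holds with multiplier $\mu$. Every other constraint has value at most $2\kappa^2\mu-\kappa^2\le0$.

Let $\mathsf l_\pm$ be the Laplace densities with centers $\pm m$ and scale $2m$. Their ratio lies in $[1/e,e]$, so $(3\mathsf l_b-\mathsf l_{-b})/2$ is a density for $b=\pm1$. Given an LPN label $b$, draw the first coordinate of $y$ from this density, and set the second coordinate to $-\kappa^2\mu$. For a true parity $\chi$, the first coordinate then has density
$$\tfrac34\cdot\frac{3\mathsf l_\chi-\mathsf l_{-\chi}}2+\tfrac14\cdot\frac{3\mathsf l_{-\chi}-\mathsf l_\chi}2=\mathsf l_\chi .$$
Thus $y$ equals $x^*$ plus independent Laplace noise of variance $8m^2\le1$ in the first coordinate.

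Run the learner on these pairs and choose a uniformly random round $t$. Guess its label by the sign of the first coordinate of $\hat x_t$. A sign that differs from the true parity causes squared error at least $m^2$. Since $R_T/T\le1/(64d^2)\le m^2/4$, this has probability at most $1/4$. The guess therefore matches the noisy label with probability at least $5/8$. With independent uniform labels, it matches with probability $1/2$. $\square$

### B.7 Proof of Corollary 3.7

(i) Such a learner reaches accuracy $d^{-K_1}$ in time $\tau=\mathrm{poly}(d)$. Apply Theorem 3.5 with a prime $Q\in[\tau d^{K_2},2\tau d^{K_2}]$. This contradicts Assumption 3.1(a).

(ii) Let $\gamma_1=\min(\gamma_0,1)/2$. With the same choice of $Q$, Assumption 3.1(b) excludes reaching accuracy $\varepsilon=d^{-K_1}$ for all large $d$ in time $2^{d^{\gamma_1}}=2^{\varepsilon^{-\gamma_1/K_1}}$. A guarantee $R_T=O(T/\ln^KT)$ would reach this accuracy with $\ln T=O(d^{K_1/K})$. This is a contradiction for $K>K_1/\gamma_1$.

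(iii) By Theorem 3.6 and Assumption 3.1(c), reaching accuracy $\varepsilon=1/(64d^2)$ takes time $2^{d^{1-o(1)}}=\exp(\varepsilon^{-1/2+o(1)})$. The stated regret guarantee would reach this accuracy with $\ln T=d^{2/(2+\gamma)}\mathrm{polylog}(d)$, which is a contradiction. The matching upper bound is Theorem 3.4. $\square$
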